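\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calz}{\mathcal{Z}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Geo-indistinguishability with restricted outputs:\\
a cubic law for slowly varying priors in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A location privacy mechanism often has to protect every position in the plane while reporting only points of a prescribed set, such as a grid, a road network or a list of public places. We determine the cost of this restriction for every nonempty closed output set. Let $d$ be the distance from the user to the set. The least expected error of an $\epsilon$-geo-indistinguishable mechanism exceeds $2/\epsilon$, the error of planar Laplace noise, by $\Theta(\E\min\{\epsilon^2d^3,d\})$. This holds with absolute constants, up to an additive term that measures the variation of the user's prior at scale $1/\epsilon$ and vanishes for uniform priors on growing squares. The upper bound is attained by a new mechanism that does not depend on the prior, and the lower bound applies to all mechanisms. Up to the same additive term, the best remapping of Laplace noise to the output set costs $\Theta(\E\min\{\epsilon d^2,d\})$. Remapping therefore has the wrong order on fine grids over large regions. The cubic law extends, with the same mechanism and loss-dependent constants, to all nonconstant increasing losses that satisfy a doubling condition.
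\end{abstract}

\section{Introduction}

A user of a location-based service can hide her position by reporting a random point in its place. Under $\epsilon$-geo-indistinguishability \cite{andres}, moving the user by a distance $r$ may change the probability of any report by a factor of at most $e^{\epsilon r}$. The standard way to obtain this guarantee is to add planar Laplace noise, which displaces the user by $2/\epsilon$ on average. ElSalamouny and Gambs \cite{eg} proved that on a continuous region this is the best noise function for every increasing loss.

In many applications, however, the report cannot be an arbitrary point. It may have to be the center of a map cell, an address or a point on a road, and it should not fall in a lake. Two ways of dealing with this are examined in \cite[Sections 7.2 and 7.3]{eg}. The first replaces both inputs and outputs by a coarse grid and solves a linear program \cite{bordenabe}. This gives up the guarantee between points of the continuous region. The second adds Laplace noise and then \emph{remaps} the result to an allowed point. This keeps the guarantee, but it leaves open how much of the resulting loss is unavoidable.

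We study the optimization problem that lies behind both approaches. The inputs range over the continuous plane, the outputs lie in a given closed set $\calz$, and the mechanism is otherwise arbitrary. Let $d(x)$ be the distance from $x$ to $\calz$ and let $\pi$ be the user's prior. Without privacy, the least expected error is $\E_\pi d$. We prove that with privacy it is
\begin{equation}\label{eq:intro}
\frac2\epsilon+\Theta\Big(\E_\pi\min\{\epsilon^2d^3,\,d\}\Big)\pm O\Big(\frac{V_\epsilon(\pi)}{\epsilon}\Big).
\end{equation}
Here $V_\epsilon(\pi)$ is the integrated oscillation of $\pi$ over discs of radius $1/\epsilon$. It is $O(1/(\epsilon T))$ for the uniform prior on a square of side $T\ge1/\epsilon$. Some term of this kind is necessary, because a user whose prior is concentrated near one allowed point can be served with almost no error. The formula is informative when its second term dominates the third.

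The exponent $3$ comes from the fact that the planar Laplace density is the fundamental solution of an operator of order three. Laplace densities centered at sites of spacing $h$ can therefore be weighted so that their sum is constant up to an error of order $(\epsilon h)^3$. We show that this error can be cut off the peaks of the densities at no cost in privacy. The harder part is to show that no other shape of the likelihoods, and no other distribution of weight among the outputs, improves the order.

\paragraph{Main contributions.}
All the bounds below hold up to the additive term in $V_\epsilon(\pi)$.
\begin{itemize}
\item For every nonempty closed set $\calz$, we construct a geo-indistinguishable mechanism with outputs in $\calz$ that attains \eqref{eq:intro}. It depends only on $\calz$ and $\epsilon$.
\item We prove the matching lower bound for every mechanism and every $\calz$. No periodicity or regularity is assumed for either. Both bounds extend to nonconstant increasing losses with a doubling condition (Theorem~\ref{thm:main}).
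\item For the expected distance, we show that the best remapping of Laplace noise, Bayesian remapping included, obeys a quadratic law instead (Theorem~\ref{thm:remap}).
\item We deduce the number of outputs per unit area needed for an expected error of $(1+\gamma)\,2/\epsilon$, for small $\gamma$ and a uniform prior on a sufficiently large square. It is $\Theta(\epsilon^2\gamma^{-2/3})$, whereas remapping needs $\Theta(\epsilon^2\gamma^{-1})$.
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:law} states the cubic law and collects the tools common to both bounds. We construct the mechanism in Section~\ref{sec:upper} and prove the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:case} treats remapping and grids, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

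Geo-indistinguishability and the planar Laplace mechanism are due to Andr\'es et al.\ \cite{andres}, who also considered rounding the output to a grid. Koufogiannis, Han and Pappas \cite{khp} proved optimality results for Laplace noise under the mean squared error, and \cite{eg} treats all increasing losses. These optimality results concern unrestricted outputs. The first step of our lower bound adapts the single-crossing argument of \cite[Theorem 9]{eg}, applying it along each ray from each output.

For a counting query, remapping geometric noise is optimal for every prior and every monotone loss \cite{grs}, and there is a continuous analogue in one dimension \cite{fmm}. Such exact universal optimality fails for more general queries \cite{bn}. Bayesian remapping of planar Laplace noise was developed in \cite{cep}. Our results quantify one way in which it falls short in the plane.

Optimal mechanisms on finite sets of locations are computed by linear programming in \cite{bordenabe}. The work closest to our setting is that of Qiu \cite{qiu}, who optimizes a mechanism at anchor points, interpolates it to a continuous input domain, and bounds the optimum from below by a further linear program. Liu and Qiu \cite{liuqiu} study related extension procedures. These methods evaluate individual instances numerically. We are not aware of an earlier determination of the order of the optimal excess loss, even for the square grid. Without privacy, the corresponding subject is quantization theory \cite{gl}.

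Several of our tools are classical. Positive quadrature on scattered nodes is obtained by duality, as in \cite{mnw}. Testing with bumps that vanish on the nodes is the usual route to lower bounds in numerical integration \cite{novak}. We also use Whitney and Calder\'on--Zygmund decompositions \cite{stein}, and the $L^2$ velocity averaging estimate of Golse, Lions, Perthame and Sentis \cite{glps}, whose short proof we include in the form needed.

\section{Preliminaries}\label{sec:prelim}

We write $D(x,r)$ for the open disc with center $x$ and radius $r$, and $|A|$ for the area of a set $A$. Dyadic squares are half-open, and unit squares are dyadic squares of side $1$. A direction $\theta$ is a unit vector, and $d\theta$ is arc length on the unit circle.

\subsection{Mechanisms with restricted outputs}

Fix a nonempty closed set $\calz\subseteq\R^2$ and put $d(x)=\min_{z\in\calz}|x-z|$. A mechanism with outputs in $\calz$ is a Markov kernel $\calk$ from $\R^2$ to $\calz$.

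\begin{definition}[$\epsilon$-geo-indistinguishability \cite{andres}]
A mechanism $\calk$ is $\epsilon$-geo-indistinguishable if
$P(\calk(x)\in A)\le e^{\epsilon|x-x'|}P(\calk(x')\in A)$
for all inputs $x,x'$ and all Borel sets $A$.
\end{definition}

A mechanism that has this property on a closed convex region extends to the plane by composition with the nearest-point projection, which is $1$-Lipschitz. Our lower bounds therefore also apply to mechanisms defined only on a closed convex region that carries the prior.

\begin{lemma}[Likelihoods]\label{lem:lik}
A mechanism is $\epsilon$-geo-indistinguishable if and only if the law of $\calk(x)$ can be written as $f_z(x)\,\nu(dz)$, where $\nu$ is a fixed measure and each $\log f_z$ is $\epsilon$-Lipschitz.
\end{lemma}

\begin{proof}
Sufficiency is immediate. For necessity, let $\nu$ be the law of $\calk(0)$ and choose densities $f_z(x)$ for $x\in\mathbb Q^2$. Outside one null set of outputs, they are positive and satisfy the Lipschitz condition for all rational pairs. Extend them by continuity. They remain densities because the law of $\calk(x)$ is continuous in total variation.
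\end{proof}

\subsection{Loss functions and priors}

\begin{definition}[Moderate loss]
A loss $\loss:[0,\infty)\to[0,\infty)$ is \emph{moderate} if it is nondecreasing, is not constant on $(0,\infty)$, and satisfies $\loss(2r)\le A(1+\loss(r))$ for some $A$ and all $r$.
\end{definition}

All powers $r^p$ with $p>0$ and all threshold losses $\one[r>r_*]$ with $r_*>0$ are moderate. A prior is a Borel probability density $\pi$ on $\R^2$, and the expected loss is
\[
\Psi(\calk,\pi)=\int\pi(x)\,\E\,\loss(|\calk(x)-x|)\,dx .
\]

\begin{definition}[Variation of a prior]
The variation of $\pi$ at scale $1/\epsilon$ is
\[
V_\epsilon(\pi)=\int\Big(\sup_{D(x,1/\epsilon)}\pi-\inf_{D(x,1/\epsilon)}\pi\Big)\,dx .
\]
\end{definition}

\emph{Unless $\epsilon$ is displayed, we measure length in units of $1/\epsilon$, so that $\epsilon=1$.} We write $A\lesssim B$ or $A=O(B)$ for a bound whose constant depends only on $\loss$ in these units.

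\subsection{The planar Laplace function}

The planar Laplace noise function and its expected loss are
\[
\calf(v)=\frac{e^{-|v|}}{2\pi},\qquad \Psi_0=\int\loss(|v|)\,\calf(v)\,dv .
\]
Iterating the doubling condition gives an exponent $p$ such that
\begin{equation}\label{eq:doubling}
1+\loss(r+s)\lesssim(1+s)^p\,(1+\loss(r)).
\end{equation}
In particular $(1+\loss(|v|))\calf(v)\lesssim(1+|v|)^{-4}$, and $\Psi_0$ is finite.

The Fourier transform of $\calf$ is $(1+|\xi|^2)^{-3/2}$. Hence convolution with $\calf$ inverts $\Lambda^3$, where $\Lambda=(1-\Delta)^{1/2}$. We use the Sobolev norms $\|\varphi\|_{H^s}=\|\Lambda^s\varphi\|_{L^2}$. We also use the classical formula (see \cite[Sections 7.11--7.12]{ll})
\begin{equation}\label{eq:levy}
\Lambda\varphi(y)=\varphi(y)+\frac12\int\big(2\varphi(y)-\varphi(y+v)-\varphi(y-v)\big)\,\frac{(1+|v|)e^{-|v|}}{2\pi|v|^3}\,dv ,
\end{equation}
valid for smooth $\varphi$ whose derivatives of all orders are bounded and integrable.

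\section{The cubic law}\label{sec:law}

Define
\[
\Gamma(r)=\min\{r,1\}^3\,(1+\loss(r)).
\]

\begin{theorem}[Cost of an output set]\label{thm:main}
For every moderate loss there are constants $c,C>0$ such that the following hold for every nonempty closed $\calz\subseteq\R^2$ and every prior with $V_1(\pi)<\infty$.
\begin{enumerate}
\item[(a)] Every $1$-geo-indistinguishable mechanism $\calk$ with outputs in $\calz$ satisfies
\[
\Psi(\calk,\pi)\ge\Psi_0+c\,\E_\pi\Gamma(d)-C\,V_1(\pi).
\]
\item[(b)] There is a $1$-geo-indistinguishable mechanism $\calk_\calz$ with outputs in $\calz$, depending on neither $\pi$ nor $\loss$, such that
\[
\Psi(\calk_\calz,\pi)\le\Psi_0+C\,\E_\pi\Gamma(d)+C\,V_1(\pi).
\]
\end{enumerate}
\end{theorem}

For $\loss(r)=r$ we have $\Psi_0=2$, and $\Gamma(r)$ is within a factor of two of $\min\{r^3,r\}$. Restoring the unit of length gives \eqref{eq:intro}.

\subsection{Reduction to regions}

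For a bounded Borel set $\calx$, define the total excess loss and the size of the boundary by
\[
\Xi_\calx(\calk)=\int_\calx\big(\E\,\loss(|\calk(x)-x|)-\Psi_0\big)\,dx,
\qquad
B_\calx=|\{x:\operatorname{dist}(x,\partial\calx)<1\}| .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} below bound $\Xi_\calx$ in terms of $\int_\calx\Gamma(d)$ and $B_\calx$.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorems~\ref{thm:upper} and~\ref{thm:lower}]
The function $x\mapsto\sup_{D(x,1)}\pi$ has integral at most $1+V_1(\pi)$. Consequently each level set $\calx^s=\{\pi>s\}$ with $s>0$ is bounded. We have
\[
\Psi(\calk,\pi)-\Psi_0=\int_0^\infty\Xi_{\calx^s}(\calk)\,ds,
\qquad
\E_\pi\Gamma(d)=\int_0^\infty\!\!\int_{\calx^s}\Gamma(d)\,dx\,ds .
\]
If $\operatorname{dist}(x,\partial\calx^s)<1$, then $s$ lies between the infimum and the supremum of $\pi$ on $D(x,1)$. Thus $\int_0^\infty B_{\calx^s}\,ds\le V_1(\pi)$. Integrating the two theorems over $s$ gives the result.
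\end{proof}

Put $\calx_R=\{z:D(z,R)\subseteq\calx\}$. We call a measure \emph{locally bounded} if it gives mass $O(1)$ to every unit square. The next lemma handles all boundary effects.

\begin{lemma}[Boundary terms]\label{lem:boundary}
Let $\mu$ be locally bounded and let $R\ge1$ be a constant. Then $|\calx\setminus\calx_R|\lesssim B_\calx$, and
\[
\int_{z\notin\calx_R}\int_{x\in\calx}\frac{dx\,\mu(dz)}{(1+|x-z|)^4}
+\int_{z\in\calx}\int_{x\notin\calx}\frac{dx\,\mu(dz)}{(1+|x-z|)^4}\lesssim B_\calx .
\]
\end{lemma}

\begin{proof}
A maximal $1$-separated subset of $\partial\calx$ has $O(B_\calx)$ points. Hence only $O(B_\calx)$ unit squares come within distance $R$ of $\partial\calx$. They cover $\calx\setminus\calx_R$, and the points $z$ in each of them contribute $O(1)$ to the integrals.

Every other unit square lies in $\calx_R$ or outside $\calx$. On such a square we may replace $\mu$ by a constant times Lebesgue measure, since the kernel varies by a bounded factor. It remains to bound $\int|\calx\setminus(\calx-v)|\,(1+|v|)^{-4}dv$. For $|v|<1$ we have $|\calx\setminus(\calx-v)|\le B_\calx$. Splitting a general $v$ into steps shorter than $1$ gives the bound $(1+|v|)B_\calx$, which suffices.
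\end{proof}

\subsection{Sparse families of bumps}

The gaps of $\calz$ may have many different sizes. We represent them by bumps whose tails have bounded overlap across all scales.

\begin{lemma}[Sparse families]\label{lem:sparse}
Let $s:\R^2\to[0,1]$ be measurable. There are at most countably many points $x_i$ and numbers $t_i\in\{1,\frac12,\frac14,\dots\}$, with $t_i\le s(x_i)<2t_i$, such that the discs $D(x_i,t_i/2)$ are disjoint and the functions $w_i(y)=(1+|y-x_i|/t_i)^{-1}$ satisfy
\begin{equation}\label{eq:sparse}
\sum_iw_i^3\lesssim1,\qquad \sum_it_i^3w_i^4\ge s^3/128 .
\end{equation}
In particular, $\int s^3\lesssim\sum_it_i^5$. All constants are absolute.
\end{lemma}

\begin{proof}
Treat the scales $t=1,\frac12,\dots$ in order. Among the points with $t\le s<2t$, select a maximal set subject to the following rule: each new point is at distance at least $t_i(t_i/t)^{3/4}$ from every other point $x_i$ selected at this or an earlier scale. The discs are then disjoint.

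If $t\le s(y)<2t$, maximality gives an index $i$ with $t_i\ge t$ and $|y-x_i|<t_i(t_i/t)^{3/4}$. Then $t_i^3w_i(y)^4\ge t^3/16\ge s(y)^3/128$. This is the second inequality, and integrating it gives $\int s^3\lesssim\sum t_i^5$.

For the first inequality, fix $y$ and let $\rho_t=\min\{|y-x_i|/t:t_i=t\}$. The points of scale $t$ are $t$-separated, so they contribute $O((1+\rho_t)^{-1})$. For $t>t'$, the selection rule and the triangle inequality give $\rho_t+\rho_{t'}\ge(t/t')^{3/4}$. Thus only $O(k+1)$ scales have $\rho_t\le2^k$, and the total is $O(\sum_{k\ge0}(k+1)2^{-k})$.
\end{proof}

\begin{lemma}[Derivatives of a bump]\label{lem:bump}
Let $\beta$ be a fixed smooth function such that $\beta$ and each of its derivatives are $O((1+|y|)^{-3})$. For $0<t\le1$, put $\beta_t(y)=t^3\beta(y/t)$ and $w(y)=(1+|y|/t)^{-1}$. Then $|\partial^\alpha\Lambda\beta_t|\lesssim w^3$ for $|\alpha|\le2$, and hence $|\Lambda^3\beta_t|\lesssim w^3$. The constants depend only on $\beta$.
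\end{lemma}

\begin{proof}
The function $\varphi=\partial^\alpha\beta_t$ satisfies $|\varphi|\lesssim tw^3$ and $|\nabla^2\varphi|\lesssim w^3/t$. Apply \eqref{eq:levy}, whose kernel is at most $|v|^{-3}$. By Taylor's formula, the range $|v|\le t$ contributes $O(w(y)^3)$. For $|v|>t$ we have $|v|^{-3}\lesssim t^{-3}w(v)^3$, so this range contributes $O(w^3+t^{-2}\,w^3*w^3)$. Finally $w^3*w^3\lesssim t^2w^3$, because one of $|v|$ and $|y-v|$ is at least $|y|/2$.
\end{proof}

\section{A mechanism for every output set}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
For every nonempty closed $\calz$ there is a $1$-geo-indistinguishable mechanism $\calk_\calz$ with outputs in $\calz$ such that, for every moderate loss and every bounded Borel set $\calx$,
\[
\Xi_\calx(\calk_\calz)\le C\int_\calx\Gamma(d)+C\,B_\calx ,
\]
where $C$ depends only on the loss.
\end{theorem}

If $\calz=\R^2$ we use Laplace noise, so assume otherwise. We will place weighted Laplace functions on the outputs so that their sum slightly exceeds $1$, and then remove the surplus from their peaks.

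Let $\delta>0$ be a small absolute constant. Up to the end of Lemma~\ref{lem:private}, all implied constants are absolute and independent of $\delta$. We temporarily allow outputs in the large gaps of $\calz$. Put
\[
\mathcal W=\{d\ge\delta^3\},\qquad\calz'=\calz\cup\mathcal W,
\]
and let $d'$ be the distance to $\calz'$. Then $d'\le\min\{d,\delta^3\}$, and $d'$ is not identically zero.

\subsection{A slowly varying scale}

Apply Lemma~\ref{lem:sparse} to $s=d'/\delta^3$. With $\beta(y)=(1+|y|^2)^{-2}$, define $a>0$ and $\sigma$ by
\[
a(x)^3=\delta^3\sum_i\beta_{t_i}(x-x_i),
\qquad
\sigma(x)=1+\delta^3\sum_i\Lambda^3\beta_{t_i}(x-x_i).
\]

\begin{lemma}[Properties of the scale]\label{lem:scale}
\leavevmode
\begin{enumerate}
\item[(a)] We have $d'\le6\delta^2a$ and $a\lesssim\delta$, and $a$ is $O(\delta)$-Lipschitz.
\item[(b)] If $r=|x-y|\ge a(x)$, then $a(y)\lesssim a(x)^{3/7}r^{4/7}$.
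\item[(c)] We have $|\sigma-1|\lesssim\delta^3$ and $\calf*\sigma=1+a^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $\beta_{t_i}(x-x_i)$ lies between $t_i^3w_i^4$ and $4t_i^3w_i^4$. The first two claims of (a) therefore follow from \eqref{eq:sparse}. The third follows from H\"older's inequality:
\[
|\nabla a^3|\lesssim\delta^3\sum t_i^2w_i^4
\le\delta^3\Big(\sum t_i^3w_i^4\Big)^{2/3}\Big(\sum w_i^4\Big)^{1/3}\lesssim\delta a^2 .
\]
For (b), split the sum defining $a(y)^3$ according to whether $t_i\le\tau$. Use \eqref{eq:sparse} on the first part and $w_i(y)\le(1+r/t_i)w_i(x)$ on the second. This gives $a(y)^3\lesssim\tau^3+(1+r/\tau)^4a(x)^3$. Now take $\tau=a(x)^{3/7}r^{4/7}\le r$.

Part (c) follows from Lemma~\ref{lem:bump}, \eqref{eq:sparse} and termwise convolution.
\end{proof}

\subsection{Weights on the outputs}

A \emph{block} is a maximal dyadic square $q$ whose side $t_q$ is at most $\delta\inf_qa$. The blocks form a locally finite partition of the plane. By maximality and Lemma~\ref{lem:scale}(a), for small $\delta$ we have
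\begin{equation}\label{eq:blocks}
\delta a(y)/3\le t_q\le\delta a(y)
\quad\text{and}\quad d'(y)\le18\,\delta t_q\qquad(y\in q).
\end{equation}

\begin{lemma}[Surplus]\label{lem:surplus}
There is a locally bounded measure $\mu$, carried by a locally finite subset of $\calz'$, such that $\mu(q)=\int_q\sigma$ for every block $q$, and $U=\calf*\mu-1$ satisfies
\[
U=(1+O(\delta))\,a^3,\qquad|\nabla U|\lesssim\delta a^2\ \text{ almost everywhere}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:blocks}, each block $q$ contains a finite set $Y\subseteq\calz'$ that comes within $O(\delta t_q)$ of every point of $q$. We claim that some nonnegative measure $\mu_q$ on $Y$ satisfies $\int p\,d\mu_q=\int_qp\,\sigma$ for all polynomials $p$ of degree at most $7$.

By Farkas' lemma, it suffices to show that $p\ge0$ on $Y$ implies $\int_qp\,\sigma\ge0$. Normalize $\sup_q|p|=1$. Equivalence of norms in finite dimension gives $|\nabla p|\lesssim1/t_q$ on $q$ and $\int_q|p|\ge c|q|$, with $c>0$ absolute. Hence $p\ge-O(\delta)$ on $q$, and $\int_qp\,\sigma\ge(c-O(\delta))|q|>0$. This proves the claim.

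Let $\mu=\sum_q\mu_q$. By Lemma~\ref{lem:scale}(c),
\[
U-a^3=\sum_qe_q,\qquad e_q=\calf*(\mu_q-\sigma\one_q).
\]
For $y\in q$, $t=t_q$ and $r=|x-y|$, we have
\[
|e_q(x)|\lesssim|q|\,\frac{t^8}{(t+r)^7},\qquad
|\nabla e_q(x)|\lesssim|q|\,\frac{t^8}{(t+r)^8}.
\]
For $r\le3t$, these hold because $\calf$ is Lipschitz and $\mu_q-\sigma\one_q$ has total mass zero. For $r>3t$, use the vanishing moments, Taylor's formula, and the bound $|\nabla^j\calf(v)|\lesssim|v|^{1-j}$ for $j=8,9$.

Let $t(y)$ be the side of the block containing $y$. Summing over blocks bounds $|U-a^3|$ and $|\nabla(U-a^3)|$ at $x$ by a constant times
\[
\int\frac{t(y)^8}{(t(y)+r)^j}\,dy,
\]
with $j=7$ and $j=8$ respectively. The integrand increases with $t(y)$. Where $r\le a(x)$ we have $t(y)\lesssim\delta a(x)$, and the contribution is $O((\delta a(x))^{10-j})$. Where $r>a(x)$, Lemma~\ref{lem:scale}(b) bounds the contribution by a constant times
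\[
\delta^8a(x)^{24/7}\int_{a(x)}^\infty r^{32/7-j+1}\,dr\lesssim\delta^8a(x)^{10-j}.
\]
Together with $|\nabla a^3|\lesssim\delta a^2$, this proves the lemma.
\end{proof}

\subsection{Trimming the peaks}

Put $b=5a$ and $\rho=|x-z|/b(x)$, and define
\begin{equation}\label{eq:mech}
M(x)=\int(1-\rho)_+^2\,\mu(dz),\qquad
\omega=\frac UM,\qquad
f_z(x)=\calf(x-z)-\omega(x)\,(1-\rho)_+^2 .
\end{equation}

\begin{lemma}[Privacy]\label{lem:private}
For small $\delta$, the measures $f_z(x)\,\mu(dz)$ define a $1$-geo-indistinguishable mechanism $\calk'$, and $0<f_z(x)\le\calf(x-z)$.
\end{lemma}

\begin{proof}
Write $\theta=(x-z)/|x-z|$. Then
\begin{equation}\label{eq:gradbump}
\nabla_x(1-\rho)_+^2=-\frac{2(1-\rho)_+}{b}\,(\theta-\rho\nabla b).
\end{equation}
The blocks that meet $D(x,b)$ have side $O(\delta b)$ and mass $(1+O(\delta))|q|$. Comparing $\mu$ with Lebesgue measure on each of them gives $M=(1+O(\delta))\,\pi b^2/6$.

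The field $z\mapsto(1-\rho)_+\theta$ has Lebesgue integral zero. Its oscillation on the block containing $z$ is $O(\delta b/|x-z|)$, so its integral against $\mu$ is $O(\delta b^2)$. Since $|\nabla b|\lesssim\delta$, equation \eqref{eq:gradbump} gives $|\nabla M|\lesssim\delta b$. By Lemma~\ref{lem:surplus}, for small $\delta$ we obtain
\[
b\le1,\qquad0<\omega\le a/10,\qquad|\nabla b|+b\,|\nabla\log\omega|\le1/2 .
\]

Fix $z$, and consider a point $x$ with $\rho<1$. Put $k=2\omega(1-\rho)/b$. Then $k\le1/25<e^{-1}/(2\pi)\le\calf(x-z)$. The term subtracted in \eqref{eq:mech} is at most $kb/2\le k/2$, and its gradient differs from $-k\theta$ by at most $k/2$. As $\nabla\calf=-\calf\theta$, we get
\[
|\nabla f_z|\le(\calf-k)+k/2=\calf-k/2\le f_z ,
\]
and also $f_z>0$. Almost everywhere on $\{\rho\ge1\}$ we have $|\nabla f_z|=f_z=\calf$. Since $f_z$ is locally Lipschitz, $\log f_z$ is $1$-Lipschitz.

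Finally, $\int f_z(x)\,\mu(dz)=1+U-\omega M=1$, so Lemma~\ref{lem:lik} applies.
\end{proof}

We now fix $\delta$. The mechanism $\calk_\calz$ runs $\calk'$ and replaces any output in $\mathcal W$ by a nearest point of $\calz$. This post-processing preserves privacy.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Using $f_z\le\calf(\cdot-z)$ and Lemma~\ref{lem:boundary}, we have
\[
\int_\calx\E\,\loss(|\calk'(x)-x|)\,dx\le\Psi_0\,\mu(\calx)+O(B_\calx),
\qquad
\mu(\calx)\le\int_\calx(1+U)+O(B_\calx).
\]
Hence $\Xi_\calx(\calk')\le O(\int_\calx a^3+B_\calx)$.

To bound $\int_\calx a^3$, first consider the bumps with $x_i\in\calx_1$. The discs $D(x_i,\delta^3t_i/2)$ are disjoint and lie in $\calx$, and $d'\ge\delta^3t_i/2$ on each. These bumps therefore contribute $O(\sum t_i^5)=O(\int_\calx d'^3)$. For the other bumps, use $t_i^3w_i^4\le t_i^2(1+|x-x_i|)^{-4}$. The measure with mass $t_i^2$ at each $x_i$ is locally bounded, so by Lemma~\ref{lem:boundary} they contribute $O(B_\calx)$. Since $d'^3\le\Gamma(d)$, the theorem's bound holds for $\calk'$.

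It remains to account for the post-processing. An output $z\in\mathcal W$ is moved to a point within $2|x-z|+d(x)$ of $x$. By \eqref{eq:doubling}, the additional loss at $x$ is at most a constant times
\[
\big(1+\loss(d(x))\big)\int_{\mathcal W}(1+|x-z|)^{-4}\,\mu(dz).
\]
The integral is $O(1)$, so the points of $\calx$ with $d(x)>1$ contribute $O(\int_\calx\Gamma(d))$. By Lemma~\ref{lem:boundary}, the remaining points contribute $O(\mu(\mathcal W\cap\calx_1)+B_\calx)$.

Take a maximal $\delta^3$-separated subset of $\mathcal W\cap\calx_1$, with $n$ points. Then $\mu(\mathcal W\cap\calx_1)\lesssim n$. The discs of radius $\delta^3/2$ around these points are disjoint, lie in $\calx$, and satisfy $d\ge\delta^3/2$. Thus $n\lesssim\int_\calx\Gamma(d)$.
\end{proof}

\section{A lower bound for all mechanisms}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
For every moderate loss there are $c,C>0$ such that every $1$-geo-indistinguishable mechanism $\calk$ with outputs in $\calz$, and every bounded Borel set $\calx$, satisfy
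\[
\Xi_\calx(\calk)\ge c\int_\calx\Gamma(d)-C\,B_\calx .
\]
\end{theorem}

The proof has three steps. We first show that a small excess loss forces each likelihood to be close to a Laplace function multiplied by a function of the direction. We then bound the effect of these directional factors. That bound weakens where the output weight is concentrated, so the last step controls such concentrations before it turns to the gaps of $\calz$.

Throughout, we assume $\Xi_\calx(\calk)<\infty$ and take $f_z$ and $\nu$ from Lemma~\ref{lem:lik}.

\subsection{The shape of the likelihoods}

Choose $0<r_1<r_2$ with $\loss(r_1)<\Psi_0<\loss(r_2)$. Choose $r_0\in[r_1,r_2]$ such that $\loss\le\Psi_0$ below $r_0$ and $\loss\ge\Psi_0$ above $r_0$. Put $R=r_2+1$.

For an output $z$, write $x=z+r\theta$, abbreviate $\calf(x-z)$ and $\loss(r)$ to $\calf$ and $\loss$, and set
\[
H_z(r,\theta)=f_z(x)/\calf(x-z).
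\]
Privacy implies that $H_z$ is nondecreasing in $r$ and that
\begin{equation}\label{eq:harnack}
2\pi f_z(z)\le H_z(r,\theta)\le2\pi e^{2r}f_z(z).
\end{equation}
The inequality $|\nabla f_z|\le f_z$ reads $|\nabla H_z-H_z\theta|\le H_z$. Equivalently,
\begin{equation}\label{eq:eikonal}
|\nabla H_z|^2\le2H_z\,\partial_rH_z\qquad\text{almost everywhere}.
\end{equation}
The measure $f_z(z)\,\nu(dz)$ is locally bounded, because $f_z(z)\lesssim f_z(x)$ when $x$ and $z$ share a unit square.

For $z\in\calx_R$, define
\[
h_z(\theta)=\frac1{r_2-r_1}\int_{r_1}^{r_2}H_z(r,\theta)\,dr,
\qquad m_z=\frac1{2\pi}\int h_z\,d\theta .
\]
For all other outputs, put $h_z=m_z=0$. In this section $\mu$ denotes the measure $m_z\,\nu(dz)$. It is carried by $\calz\cap\calx_R$ and is locally bounded by \eqref{eq:harnack}.

\begin{lemma}[Shape of the likelihoods]\label{lem:shape}
There is a number $E$ with $B_\calx\le E\le\Xi_\calx(\calk)+O(B_\calx)$ such that
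\begin{align}
\int\!\!\int_\calx(1+\loss)\,|f_z-\calf h_z|\,dx\,\nu(dz)&\lesssim E,\label{eq:shape1}\\
\int_{\R^2}\Big|\one_\calx(x)-\int\calf h_z\,\nu(dz)\Big|\,dx&\lesssim E,\label{eq:shape2}\\
\int_{\calx_R}\frac{\|h_z'\|_{L^2(d\theta)}^2}{m_z}\,\nu(dz)&\lesssim E.\label{eq:shape3}
\end{align}
\end{lemma}

\begin{proof}
The factors $\loss-\Psi_0$ and $H_z(r,\theta)-H_z(r_0,\theta)$ have a nonnegative product. Hence
\[
\int_\calx(\loss-\Psi_0)f_z\,dx=I_z+\int_\calx(\loss-\Psi_0)\,\calf\,H_z(r_0,\theta)\,dx,
\]
where
\[
I_z=\int_\calx|\loss-\Psi_0|\,\calf\,|H_z(r,\theta)-H_z(r_0,\theta)|\,dx .
\]
By the definition of $\Psi_0$, the function $(\loss-\Psi_0)\calf H_z(r_0,\theta)$ has integral zero over the plane. For $z\in\calx_R$ we may therefore replace its integral over $\calx$ by minus its integral over the complement. Lemma~\ref{lem:boundary} and \eqref{eq:harnack} now give $\int I_z\,\nu(dz)\le\Xi_\calx(\calk)+O(B_\calx)$. We set $E=B_\calx+\int I_z\,\nu(dz)$.

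Note that $1+\loss\lesssim|\loss-\Psi_0|$ for $r\notin[r_1,r_2]$. Let $J_z(\theta)=H_z(r_2,\theta)-H_z(r_1,\theta)$. For $z\in\calx_R$, restrict $I_z$ to the radii in $(0,r_1)\cup(r_2,R)$ and use monotonicity in $r$. This gives
\begin{equation}\label{eq:J}
\int J_z\,d\theta\lesssim I_z .
\end{equation}
For such $z$, the difference $|H_z-h_z|$ is at most $J_z$ when $r\in[r_1,r_2]$, and at most $|H_z-H_z(r_0,\theta)|+J_z$ otherwise. The inner integral in \eqref{eq:shape1} is therefore $O(I_z)$.

For $z\notin\calx_R$, the bound \eqref{eq:harnack} shows that this inner integral is
\[
O\Big(I_z+f_z(z)\int_\calx(1+r)^{-4}dx\Big).
\]
Lemma~\ref{lem:boundary} now proves \eqref{eq:shape1}.

The part of \eqref{eq:shape2} inside $\calx$ follows from \eqref{eq:shape1}, since $\int f_z(x)\,\nu(dz)=1$. The part outside $\calx$ follows from Lemma~\ref{lem:boundary}. Finally, Jensen's inequality, \eqref{eq:eikonal}, \eqref{eq:harnack} and \eqref{eq:J} give
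\[
\|h_z'\|_{L^2}^2\lesssim\int\!\!\int_{r_1}^{r_2}H_z\,\partial_rH_z\,dr\,d\theta\lesssim m_zI_z ,
\]
which proves \eqref{eq:shape3}.
\end{proof}

\subsection{Averages along rays}

Fix a constant $C_0\ge30$ that bounds the $\mu$-mass of every unit square. The \emph{heavy squares} are the maximal dyadic squares $q$ of side $t_q\le1$ with $\mu(q)>C_0|q|$. They are disjoint and lie in a bounded set. The parent of a heavy square fails the inequality, so $\mu(q)\le4C_0|q|$. We measure the concentration of $\mu$ by the finite number
\[
P=\sum_{q\text{ heavy}}t_q^5 .
\]

\begin{lemma}[Sampling]\label{lem:sampling}
Every nonnegative Schwartz function $N$ satisfies
\[
\int N\,d\mu\lesssim\int N\,dx+\sqrt P\,\|N\|_{H^{3/2}} .
\]
\end{lemma}

\begin{proof}
The restriction of $\mu$ to the complement of the heavy squares gives mass at most $C_0|q|$ to every dyadic square $q$. It is thus at most $C_0$ times Lebesgue measure.

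On a heavy square $q$, let $A$ be the affine function with the same mean and the same mean gradient as $N$. Put
\[
[N]_q^2=\int_q\int_q\frac{|\nabla N(x)-\nabla N(y)|^2}{|x-y|^3}\,dx\,dy .
\]
Poincar\'e's inequality and the embeddings $H^{1/2}\subset L^4$ and $W^{1,4}\subset L^\infty$ on the unit square (see \cite{dpv} for the fractional spaces) give, after scaling,
\[
\sup_q|N-A|\lesssim t_q^{1/2}[N]_q .
\]
The supremum of $|A|$ on $q$ is at most a constant times its mean. Hence
\[
\int_qN\,d\mu\lesssim|q|\sup_qN\lesssim\int_qN\,dx+t_q^{5/2}[N]_q .
\]
Sum over the heavy squares and apply the Cauchy--Schwarz inequality. Disjointness and Plancherel's theorem give $\sum_q[N]_q^2\lesssim\|N\|_{H^{3/2}}^2$.
\end{proof}

For $\kappa\ge1$, define the ray average
\[
T_{\kappa,\theta}\varphi(z)=\int_0^\infty\varphi(z+r\theta)\,e^{-\kappa r}\,dr .
\]

\begin{lemma}[Ray averages]\label{lem:rays}
Let $\varphi$ be a real Schwartz function with $|\varphi|+|\nabla\varphi|\lesssim1$ and $\|\varphi\|_{H^{-1/2}}^2\lesssim S$. Then
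\[
\int\!\!\int|T_{1,\theta}\varphi(z)|^2\,d\theta\,\mu(dz)\lesssim S+P .
\]
\end{lemma}

\begin{proof}
Write $T=T_{\kappa,\theta}$. This operator inverts $\kappa-\theta\cdot\nabla$, and its norm on $L^2$ and on $L^\infty$ is at most $1/\kappa$. Its multiplier satisfies
\[
\int\frac{d\theta}{|\kappa-i\theta\cdot\xi|^2}
=\frac{2\pi}{\kappa\sqrt{\kappa^2+|\xi|^2}}
\le\frac{2\pi}{\kappa\sqrt{1+|\xi|^2}} .
\]
Let $\|\cdot\|$ be the norm of $L^2(dz\,d\theta)$. Plancherel's theorem gives the first estimate below. Together with the Cauchy--Schwarz inequality in $\theta$, it also gives the second, for any family $g=(g_\theta)$:
\begin{equation}\label{eq:averaging}
\|T\varphi\|\lesssim\sqrt{S/\kappa},\qquad
\Big\|\int g_\theta\,d\theta\Big\|_{H^{1/2}}\lesssim\kappa^{-1/2}\,\|(\kappa-\theta\cdot\nabla)g\| .
\end{equation}

Let $N_\kappa=\int(T^2\varphi)^2\,d\theta$. The first estimate gives $\int N_\kappa\,dz\lesssim\kappa^{-3}S$. Each of $N_\kappa$, $\frac12\partial_1N_\kappa$ and $\frac12\partial_2N_\kappa$ has the form $\int g_\theta\,d\theta$, where $g_\theta=T^2\varphi\cdot T^2\tilde\varphi$ and $\tilde\varphi\in\{\varphi,\partial_1\varphi,\partial_2\varphi\}$. By the product rule,
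\[
(\kappa-\theta\cdot\nabla)g_\theta
=T\varphi\cdot T^2\tilde\varphi+T^2\varphi\cdot T\tilde\varphi-\kappa\,T^2\varphi\cdot T^2\tilde\varphi .
\]
Bound the factors containing $\tilde\varphi$ in $L^\infty$ and the others in $L^2$. Each term then has norm $O(\kappa^{-5/2}\sqrt S)$. By \eqref{eq:averaging}, $\|N_\kappa\|_{H^{3/2}}\lesssim\kappa^{-3}\sqrt S$, and Lemma~\ref{lem:sampling} gives
\[
\int N_\kappa\,d\mu\lesssim\kappa^{-3}(S+P).
\]

The operator $T^2$ integrates along the ray with weight $re^{-\kappa r}$, and $e^{-r}=\int_1^\infty re^{-\kappa r}\,d\kappa$. Hence $T_{1,\theta}=\int_1^\infty T_{\kappa,\theta}^2\,d\kappa$. The lemma follows from Minkowski's inequality in $L^2(d\theta\,d\mu)$, because $\int_1^\infty\kappa^{-3/2}\,d\kappa$ is finite.
\end{proof}

\subsection{Testing the distribution of the outputs}

\begin{lemma}[Test functions]\label{lem:test}
Fix a nonnegative smooth function $\beta$ with compact support. For a finite subfamily $(x_i,t_i)$ of a family given by Lemma~\ref{lem:sparse}, put $\psi=\sum_i\beta_{t_i}(\cdot-x_i)$ and $S=\sum_it_i^5$. Then
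\[
\Big|\int_\calx\psi\,dx-\int\psi\,d\mu\Big|\lesssim E+\sqrt{E\,(S+P)} .
\]
\end{lemma}

\begin{proof}
Let $u=\Lambda\psi$ and $G=(1-\Delta)u$, so that $\calf*G=\psi$. Both are Schwartz functions. By Lemma~\ref{lem:bump} and \eqref{eq:sparse}, the derivatives of $u$ of order at most two are $O(1)$, and so is $G$. Moreover,
\[
\|u\|_{H^{-1/2}}^2+\|\nabla u\|_{H^{-1/2}}^2=\|\psi\|_{H^{3/2}}^2=\int\psi\,G\lesssim\int\psi\lesssim S .
\]
Thus Lemma~\ref{lem:rays} applies to $u$, $\partial_1u$ and $\partial_2u$.

By Lemma~\ref{lem:boundary}, $\|\calf*\one_\calx-\one_\calx\|_{L^1}\lesssim B_\calx$. Therefore $\int_\calx\psi=\int_\calx G+O(B_\calx)$. Write $h_z=m_z+c_z$ and apply \eqref{eq:shape2} to obtain
\begin{equation}\label{eq:test}
\int_\calx\psi\,dx=\int\psi\,d\mu
+\int\!\!\int G(x)\,\calf(x-z)\,c_z(\theta)\,dx\,\nu(dz)+O(E).
\end{equation}

The function $c_z$ is Lipschitz on the circle. Hence $\calf c_z$ belongs to $W^{1,1}(\R^2)$, with gradient $\calf\,(-c_z\theta+c_z'\theta^\perp/r)$. Integrate by parts, and use the identity
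\[
\int_0^\infty(u-\partial_ru)\,e^{-r}r\,dr=\int_0^\infty u\,e^{-r}\,dr
\]
on each ray. The inner integral in \eqref{eq:test} becomes
\[
\frac1{2\pi}\int\Big(c_z\,T_{1,\theta}u(z)+c_z'\;\theta^\perp\!\cdot T_{1,\theta}\nabla u(z)\Big)\,d\theta .
\]
As $c_z$ has mean zero, $\|c_z\|_{L^2}\le\|c_z'\|_{L^2}=\|h_z'\|_{L^2}$. By the Cauchy--Schwarz inequality, the double integral in \eqref{eq:test} has absolute value at most
\[
\Big(\int_{\calx_R}\frac{\|h_z'\|_{L^2}^2}{m_z}\,\nu(dz)\Big)^{1/2}
\Big(\int\!\!\int\big(|T_{1,\theta}u|^2+|T_{1,\theta}\nabla u|^2\big)\,d\theta\,d\mu\Big)^{1/2}.
\]
Now apply \eqref{eq:shape3} and Lemma~\ref{lem:rays}.
\end{proof}

We use this lemma twice: first on the heavy squares, to eliminate $P$, and then on the gaps of $\calz$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\beta$ with $0\le\beta\le1$ that equals $1$ on $D(0,2)$ and is supported in $D(0,3)$. In both applications of Lemma~\ref{lem:sparse} below, $s$ has bounded support. The sum $\sum t_i^5$ is then finite, because the discs $D(x_i,t_i/2)$ are disjoint. We pass to a finite subfamily carrying at least half of this sum, so that $\int s^3\lesssim S$.

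\emph{Heavy squares.} Let $s=t_q$ on each heavy square $q$, and $s=0$ elsewhere. Then $P=\int s^3\lesssim S$. The $i$th bump equals $t_i^3$ on the heavy square containing $x_i$. Consequently
\[
\int\psi\,d\mu-\int_\calx\psi\,dx\ge(C_0-9\pi)\,S\ge S .
\]
Lemma~\ref{lem:test} gives $S\lesssim E+\sqrt{ES}$. Hence $S\lesssim E$, and so $P\lesssim E$.

\emph{Gaps.} Let $s=\min\{d,1\}$ on $\calx_1$, and $s=0$ elsewhere. Use the bump $\beta(6\,\cdot)$. Now $\psi$ is supported in $\calx$ and vanishes on $\calz$. Thus $\int\psi\,d\mu=0$, while $\int_\calx\psi$ is a fixed positive multiple of $S$. Lemma~\ref{lem:test} and the bound $P\lesssim E$ give $S\lesssim E$. Since $|\calx\setminus\calx_1|\lesssim B_\calx\le E$, we conclude that
\begin{equation}\label{eq:smallgaps}
\int_\calx\min\{d,1\}^3\lesssim E .
\end{equation}

\emph{The loss in large gaps.} Every output is at distance at least $d(x)$ from $x$. Also $\int\loss\,\calf h_z\,\nu(dz)\lesssim1$, by \eqref{eq:harnack} and local boundedness. Therefore
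\[
\loss(d(x))\le\int\loss\,f_z(x)\,\nu(dz)\le O(1)+\int\loss\,|f_z-\calf h_z|\,\nu(dz).
\]
Integrate over $\calx\cap\{d>1\}$, which has area $O(E)$ by \eqref{eq:smallgaps}, and use \eqref{eq:shape1}. Together with \eqref{eq:smallgaps}, this yields
\[
\int_\calx\Gamma(d)\lesssim E\le\Xi_\calx(\calk)+O(B_\calx).\qedhere
\]
\end{proof}

\section{A case study: remapping and grids}\label{sec:case}

In this section the loss is the distance, $\loss(r)=r$, and all constants are absolute.

\subsection{The cost of remapping Laplace noise}

A \emph{remapping} receives the Laplace report $y$ and returns a point of $\calz$, possibly at random. It may depend on the prior, so both techniques of \cite[Section 7.3]{eg} are included.

\begin{theorem}[Quadratic law for remapping]\label{thm:remap}
There are absolute constants $c,C>0$ such that, for every nonempty closed $\calz$ and every prior with $V_\epsilon(\pi)<\infty$, every remapping $\calk$ of the planar Laplace mechanism with parameter $\epsilon$ has expected distance
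\[
\Psi(\calk,\pi)\ge\frac2\epsilon+c\,\E_\pi\min\{\epsilon d^2,d\}-\frac{C\,V_\epsilon(\pi)}\epsilon .
\]
Remapping to a nearest point of $\calz$ has expected distance at most $2/\epsilon+C\,\E_\pi\min\{\epsilon d^2,d\}+C\,V_\epsilon(\pi)/\epsilon$.
\end{theorem}

\begin{proof}
Take $\epsilon=1$. As in the proof of Theorem~\ref{thm:main}, it suffices to bound $\Xi_\calx$ for bounded Borel sets $\calx$.

Let $g(\rho)=\min\{\rho^2,\rho\}$, and define $\Phi(|v|)=\int\calf(x)\,|x-v|\,dx$. The function $\Phi$ is convex and $1$-Lipschitz, with $\Phi(0)=2$. The Laplacian of $v\mapsto\Phi(|v|)$ is $\calf*|\cdot|^{-1}$, which is continuous and positive. By the divergence theorem, $\Phi'(\rho)$ is comparable to $\rho$ for $\rho\le1$. Hence there is $c_0>0$ with
\[
c_0\,g(\rho)\le\Phi(\rho)-2\lesssim g(\rho)\qquad(\rho\ge0).
\]

Choose $R\ge1$ such that $\calf$ has mass at most $c_0/2$ outside $D(0,R)$. Suppose that $y\in\calx_R$ is remapped to $z$, and let $\rho=|y-z|\ge d(y)$. Since $|x-z|\le|x-y|+1+g(\rho)$, we have
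\[
\int_\calx\calf(x-y)\,(|x-z|-2)\,dx
\ge\frac{c_0}2\,g(d(y))-\int_{x\notin\calx}\calf(x-y)\,(1+|x-y|)\,dx .
\]
For $y\notin\calx_R$, the left side is at least $-2\int_\calx\calf(x-y)\,dx$. Average over the remapping, integrate over $y$, and apply Lemma~\ref{lem:boundary}. This gives
\[
\int_{\calx_R}g(d)\lesssim\Xi_\calx(\calk)+O(B_\calx).
\]
The same bound holds for the integral over $\calx\setminus\calx_R$. Indeed $g\le1+\Gamma$, this set has area $O(B_\calx)$, and Theorem~\ref{thm:lower} applies to $\calk$. This proves the lower bound.

For nearest-point remapping, the reports $y\in\calx$ cause a total loss of at most $\int_\calx\Phi(d)$. For $y\notin\calx$, use $|x-z|\le2|x-y|+1+g(d(x))$. By Lemma~\ref{lem:boundary}, these reports cause a total loss of $O(B_\calx+\int_\calx g(d))$.
\end{proof}

\subsection{Mechanisms with a given number of outputs}

Because the lower bounds hold for every output set, they also cover the case in which the designer chooses the sites.

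\begin{corollary}[Finitely many outputs]
Let $\pi$ be uniform on a square of side $T\ge1/\epsilon$, let $m\ge1$ be an integer, and put $h=T/m$. Let $\Psi_{\rm opt}$ be the infimum of the expected distance over all $\epsilon$-geo-indistinguishable mechanisms with at most $m^2$ outputs. Then
\[
c\min\{\epsilon^2h^3,h\}-\frac C{\epsilon^2T}
\;\le\;\Psi_{\rm opt}-\frac2\epsilon\;\le\;
C\min\{\epsilon^2h^3,h\}+\frac C{\epsilon^2T}.
\]
For the infimum over remappings of the Laplace mechanism to at most $m^2$ outputs, the same bounds hold with $\epsilon h^2$ in place of $\epsilon^2h^3$. In both cases the square grid attains the upper bound.
\end{corollary}

\begin{proof}
We have $V_\epsilon(\pi)\lesssim1/(\epsilon T)$. For any set of $m^2$ outputs, the points within distance $h/3$ of an output cover an area of at most $\pi T^2/9<T^2/2$. So $d\ge h/3$ with prior probability at least $1/2$. For the centers of the $m\times m$ grid, $d\le h$ throughout the square. Apply \eqref{eq:intro} and Theorem~\ref{thm:remap}.
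\end{proof}

Fix $h\le1/\epsilon$ and let $T$ grow. The excess error of the best remapping is then larger than the optimal one by a factor $\Theta(1/(\epsilon h))$. Setting each excess equal to $2\gamma/\epsilon$, for small $\gamma$, and solving for $h^{-2}$ gives the output densities $\Theta(\epsilon^2\gamma^{-2/3})$ and $\Theta(\epsilon^2\gamma^{-1})$ stated in the introduction.

\section{Conclusion}\label{sec:conclusion}

We studied geo-indistinguishable mechanisms that protect the continuous plane but report in a prescribed set. Up to constant factors and a term measuring the variation of the prior, the optimal excess loss is $\E_\pi\Gamma(d)$, for every closed output set and every moderate loss. In this sense, choosing good reporting sites reduces to a quantization problem without privacy constraints, whose distortion is cubic below the scale $1/\epsilon$. One mechanism attains the bound for all these losses and priors. For the expected distance, remapping Laplace noise pays a quadratic cost instead.

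Our results concern orders of magnitude. We have not optimized the constants, and we do not claim a numerical improvement over remapping at any particular grid size. The leading constant on fine grids remains open, as does the question of whether the hexagonal lattice minimizes it. It would also be valuable to treat priors that vary strongly at scale $1/\epsilon$, for which the additive term in Theorem~\ref{thm:main} can hide the cubic one, and to find the corresponding law for the other distinguishability functions of \cite{eg}.

\begin{thebibliography}{99}

\bibitem{andres}
M.~E. Andr\'es, N.~E. Bordenabe, K.~Chatzikokolakis and C.~Palamidessi.
Geo-indistinguishability: differential privacy for location-based systems.
In \emph{Proc. ACM CCS}, 2013.

\bibitem{bordenabe}
N.~E. Bordenabe, K.~Chatzikokolakis and C.~Palamidessi.
Optimal geo-indistinguishable mechanisms for location privacy.
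In \emph{Proc. ACM CCS}, 2014.

\bibitem{bn}
H.~Brenner and K.~Nissim.
Impossibility of differentially private universally optimal mechanisms.
In \emph{Proc. IEEE FOCS}, 2010. arXiv:1008.0256.

\bibitem{cep}
K.~Chatzikokolakis, E.~ElSalamouny and C.~Palamidessi.
Efficient utility improvement for location privacy.
\emph{Proceedings on Privacy Enhancing Technologies}, 2017(4).

\bibitem{dpv}
E.~Di~Nezza, G.~Palatucci and E.~Valdinoci.
Hitchhiker's guide to the fractional Sobolev spaces.
\emph{Bulletin des Sciences Math\'ematiques}, 136, 2012.

\bibitem{eg}
E.~ElSalamouny and S.~Gambs.
Optimal noise functions for location privacy on continuous regions.
\emph{International Journal of Information Security}, 17, 2018. arXiv:1805.09571.

\bibitem{fmm}
N.~Fernandes, A.~McIver and C.~Morgan.
The Laplace mechanism has optimal utility for differential privacy over continuous queries.
In \emph{Proc. ACM/IEEE LICS}, 2021.

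\bibitem{grs}
A.~Ghosh, T.~Roughgarden and M.~Sundararajan.
Universally utility-maximizing privacy mechanisms.
In \emph{Proc. ACM STOC}, 2009. arXiv:0811.2841.

\bibitem{glps}
F.~Golse, P.-L. Lions, B.~Perthame and R.~Sentis.
Regularity of the moments of the solution of a transport equation.
\emph{Journal of Functional Analysis}, 76, 1988.

\bibitem{gl}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{khp}
F.~Koufogiannis, S.~Han and G.~J. Pappas.
Optimality of the Laplace mechanism in differential privacy.
arXiv:1504.00065, 2015.

\bibitem{ll}
E.~H. Lieb and M.~Loss.
\emph{Analysis}, second edition. American Mathematical Society, 2001.

\bibitem{liuqiu}
R.~Liu and C.~Qiu.
A graph-based framework for extending metric differential privacy mechanisms.
arXiv:2609.14125, 2026.

\bibitem{mnw}
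H.~N. Mhaskar, F.~J. Narcowich and J.~D. Ward.
Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature.
\emph{Mathematics of Computation}, 70, 2001.

\bibitem{novak}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem{qiu}
C.~Qiu.
Interpolation-based optimization for enforcing $\ell_p$-norm metric differential privacy in continuous and fine-grained domains.
arXiv:2601.09946, 2026.

\bibitem{stein}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\end{thebibliography}

\end{document}
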